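# Complete description sets for uniform team learning and uniform behaviourally correct learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform learner for recursive functions receives a description of a target class together with the values of an unknown member of that class. Zilles compared such learning problems by reductions and characterised the hardest ones for identification in the limit by a single machine.

This paper extends the characterisation to teams of any size, to behaviourally correct learning by single machines and by teams, and to behaviourally correct learning with finitely many anomalies. One condition covers all cases. A problem is complete, iff it contains an effective copy of the class of functions that are successful hypothesis sequences for themselves, with descriptions computable in the limit. The theorem of Zilles is the first instance of this statement.

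We also determine how far a complete problem can be decomposed. Identification in the limit by a single machine is the only one of these criteria for which all target classes of a complete problem can be finite.

*Key words:* inductive inference, uniform learning, intrinsic complexity, team learning

## 1 Introduction

In the model of Gold [7], a machine reads the values of a recursive function and has to converge to a program for it. This is called *Ex*-learning. There are two classical ways to increase the power of the model. In *behaviourally correct* learning, or *Bc*-learning, the hypotheses may change forever, provided almost all of them are correct, see Bārzdiņš [1] and Case and Smith [5]. In *team learning*, several machines work side by side and only one has to succeed. Smith [15] showed that each additional member increases the learning power, both for *Ex* and for *Bc*.

Each criterion has a *uniform* version, in which the learner is also given a description of a class containing the target. A learning problem is then a set of descriptions, see Zilles [16].

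Learning problems can be compared by their *intrinsic complexity*, a notion due to Freivalds et al. [6]. Kinber et al. [11] and Jain et al. [9] proved that an *Ex*-learnable class is complete, iff it has a dense r.e. subclass. They also treated *Ex*-learning with anomalies and with bounds on mind changes. For related work on languages see Jain et al. [10] and Jain and Kinber [8]. The closest predecessor of the present paper is Zilles [17], where reductions between description sets are introduced and the complete sets for uniform *Ex*-learning are characterised. A notable consequence is that a complete set may describe nothing but singleton classes.

The arguments for *Ex* code a convergent hypothesis sequence into a function of finite support. This is not possible for a *Bc*-learner, or for a team with a diverging member. So the following questions arise.

- Which description sets are complete for teams and for behaviourally correct learners?
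- Does completeness change if the described numberings must serve as hypothesis spaces?
- Can a complete problem still be decomposed into trivial classes?

Theorem 16 answers the first question for all *Ex*-teams, all *Bc*-teams, and the anomalous criterion $Bc^*$. To our knowledge, for the criteria other than *Ex* the characterisation is new even in the non-uniform setting. Theorem 19 shows that for *Bc* the answer to the second question is no, in contrast to *Ex*. Theorem 20 gives sharp answers to the third. For instance, a complete problem for $k+1$ *Ex*-learners always has a single class that is hard for $k$ learners.

Several tools come from earlier work. Self-describing classes go back to [1,5], and Jain et al. [9] showed that some self-describing classes are complete. Case and Kötzing [4] used such classes as universal targets for other reductions, based on robust learning. Lemma 11 is a result of that kind, and no novelty is claimed for it. We also use the predictor form of *Bc* due to Podnieks [13] and locking arguments in the manner of L. and M. Blum [2]. The main new step is to extract an embedding from an arbitrary reduction. Its use of the recursion theorem is in the spirit of Myhill [12].

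## 2 Preliminaries

### 2.1 Notations

For computability theory we refer to Rogers [14]. $\mathcal R$ is the class of total recursive functions on $\mathbb N$, and $\tau$ is a fixed acceptable numbering. Functions are identified with their sequences of values. We write $f=^*g$ if $f$ and $g$ agree on almost all arguments. $C_{\rm zero}$ and $C_{\rm const}$ are the classes of eventually zero and eventually constant functions.

A *string* is a finite tuple over $\mathbb N$, coded as a number where necessary. The empty string is $\varepsilon$, and $g{\restriction}n$ consists of the first $n$ values of $g$. Extension is denoted by $\subseteq$. We write $\alpha\perp\beta$ if $\alpha$ and $\beta$ differ at a place where both are defined.

Tuples of a fixed length are coded bijectively by $\langle\cdot\rangle$. Once $k\ge1$ is fixed, each number is read as a $k$-tuple, so a function $g$ has *components* $g^{(1)},\dots,g^{(k)}$. For $k=1$ the coding is the identity.

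The recursion theorem is often used in the following form, see Case [3]: a one-one recursive function $s$ may be defined by describing each $\tau_{s(p)}$ effectively in terms of $p$ and $s$. This works uniformly in further parameters.

### 2.2 Learning criteria

**Definition 1** ([1,5,7,15]) *Let $f\in\mathcal R$ and let $\psi$ be a numbering. With respect to $\psi$, an infinite sequence $\sigma$ is*

1. *$Ex$-admissible for $f$, iff it converges to a $\psi$-program for $f$;*
2. *$Bc$-admissible for $f$, iff $\psi_{\sigma(n)}=f$ for almost all $n$;*
3. *$Bc^*$-admissible for $f$, iff $\psi_{\sigma(n)}=^*f$ for almost all $n$;*
4. *$[1,k]J$-admissible for $f$, where $J\in\{Ex,Bc\}$, iff one of its $k$ components is $J$-admissible for $f$.*

Throughout, $I$ denotes one of these criteria, and $\psi=\tau$ unless stated otherwise. The *team criteria* are $[1,k]Ex$ and $[1,k]Bc$ for $k\ge1$. They include $Ex$ and $Bc$.

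An *IIM* is a recursive function $M$ on strings. It *$I$-learns* $f$ if $M(f{\restriction}1),M(f{\restriction}2),\dots$ is $I$-admissible for $f$. We write $C\in I$ if one IIM $I$-learns all members of $C$. Totality is no restriction: on input $\alpha$, a partial machine can be evaluated on the longest prefix on which it halts within $|\alpha|$ steps, with a default value if there is none. By a theorem of Harrington, $\mathcal R\in Bc^*$, see [5].

## 3 Uniform learning

Fix a three-place acceptable numbering $\varphi$. A number $d$ describes the numbering $\varphi^d$ and its *recursive core* $\mathcal R_d=\{\varphi^d_i\mid i\in\mathbb N\}\cap\mathcal R$. The *cores of* a set $D\subseteq\mathbb N$ are the classes $\mathcal R_d$ with $d\in D$.

**Definition 2** (cf. [16,17]) *$D\in UniI$, iff there is a recursive $M$ such that $M(d,\cdot)$ $I$-learns $\mathcal R_d$ for each $d\in D$. If this is possible with respect to $\varphi^d$ in place of $\tau$, then $D\in resUniI$.*

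Translating programs shows $resUniI\subseteq UniI$. The following standard fact supplies descriptions.

**Remark 3** *If $C\subseteq\mathcal R$ and $\{i\mid\tau_i\in C\}$ is $\Sigma_3$, then a number $d$ with $\mathcal R_d=C$ can be computed from a $\Sigma_3$-index of this set.*

Indeed, suppose the set is defined by $\exists y\forall x\exists z\,\rho(i,y,x,z)$ with $\rho$ recursive. Let $\varphi^d_{\langle i,y\rangle}(x)$ equal $\tau_i(x)$ if $\exists z\,\rho(i,y,x,z)$, and be undefined otherwise.

## 4 Intrinsic complexity

A *recursive operator* computes each value of its output from a finite initial segment of its input. A *recursive meta-operator* does the same for pairs of functions. The reductions below are those of [6] and [17], with $I$ in place of $Ex$.

**Definition 4**

1. *A class $C_1$ is $I$-reducible to $C_2$, iff there are recursive operators $\Theta,\Xi$ such that, for $f\in C_1$, we have $\Theta(f)\in C_2$ and $\Xi$ maps each $I$-admissible sequence for $\Theta(f)$ to one for $f$.*
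2. *A set $D_1$ is $UniI$-reducible to $D_2$, iff there are a recursive meta-operator $\Theta$ and a recursive operator $\Xi$ with the following property. Suppose $\delta_1$ converges to $d_1\in D_1$, $f_1\in\mathcal R_{d_1}$, and $\Theta(\delta_1,f_1)=(\delta_2,f_2)$. Then $\delta_2$ converges to some $d_2\in D_2$ with $f_2\in\mathcal R_{d_2}$, and $\Xi$ maps each $I$-admissible sequence for $f_2$ to one for $f_1$.*
3. *For $resUniI$-reducibility the last demand is changed: if $\sigma$ is $I$-admissible for $f_2$ with respect to $\varphi^{d_2}$, then $\Xi(d_2\sigma)$ is $I$-admissible for $f_1$ with respect to $\varphi^{d_1}$.*

*A member of $I$, $UniI$, or $resUniI$ is complete, iff every member is reducible to it in the corresponding sense.*

A family $(d_i)$ is *limiting r.e.* if $d_i=\lim_n\bar d(i,n)$ for a recursive $\bar d$. The result to be extended is the following.

**Theorem 5** (Zilles [17, Theorem 22]) *A set $D\in UniEx$ is $UniEx$-complete, iff there are a total recursive numbering $\psi$ and a limiting r.e. family $(d_i)$ in $D$ such that*

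1. *$\psi_i\in\mathcal R_{d_i}$ for all $i$;*
2. *for all $i,n$, infinitely many $j$ satisfy $\psi_j{\restriction}n=\psi_i{\restriction}n$ and $\psi_j\ne\psi_i$.*

## 5 Intrinsic complexity of uniform team and behaviourally correct learning

### 5.1 Definitions

**Definition 6** *A tree is a recursive map $T$ from strings to strings such that $T(\alpha)\subseteq T(\alpha y)$, and $T(\alpha y)\perp T(\alpha z)$ for $y\ne z$. Put $T(g)=\bigcup_nT(g{\restriction}n)$. The class $T(C)$ is called a copy of $C$. A binary tree is defined in the same way on binary input strings.*

Compositions of trees are trees. We fix a tree $G$ with binary values, given by $G(\varepsilon)=\varepsilon$ and

$$G(\alpha y)=\begin{cases}G(\alpha)\,0,&\text{if }\alpha\text{ ends with }y,\\ G(\alpha)\,1^{y+1}0,&\text{otherwise.}\end{cases}$$

Thus $G(C_{\rm const})\subseteq C_{\rm zero}$, and $V\circ G$ is a tree for every binary tree $V$.

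**Lemma 7** *Let $T$ be a tree. Programs for $g$ and for $T(g)$ can be translated effectively into each other. For a team criterion $I$, we have $C\in I$ iff $T(C)\in I$, and the learners are obtained effectively from each other and from $T$.*

*Proof.* We have $T(\alpha)\subseteq T(g)$ iff $\alpha\subseteq g$, so $g$ can be computed from $T(g)$ by search. Given $T(g){\restriction}n$, take the longest $\alpha$ among the first $n$ strings with $T(\alpha)\subseteq T(g){\restriction}n$, or $\varepsilon$ if there is none. These are prefixes of $g$ whose lengths tend to infinity. Feed them to a learner for $C$ and translate its programs. For the converse, use the strings $T(g{\restriction}n)$. □

**Definition 8** *A labelled copy of $C$ in $D$ is a pair $(T,\Delta)$ of a tree and a recursive function on strings such that, for each $g\in C$, the labels $\Delta(g{\restriction}n)$ converge to some $d\in D$ with $T(g)\in\mathcal R_d$.*

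*A dense family is a uniformly recursive sequence $(T_i,\Delta_i)_{i\in\mathbb N}$ of labelled copies such that for all $i,\alpha$ there is $j$ with $T_i(\alpha)\subseteq T_j(\varepsilon)$.*

If $(T,\Delta)$ is a labelled copy of $C$ and a tree $E$ maps $C'$ into $C$, then $(T\circ E,\Delta\circ E)$ is a labelled copy of $C'$.

**Definition 9** *Let*

$$S_I=\{g\in\mathcal R\mid\text{the sequence }g\text{ is }I\text{-admissible for }g\}.$$

*For $I=[1,k]Ex$, component $j$ of $g$ is refuted at $n$ if $g^{(j)}(n+1)\ne g^{(j)}(n)$. For $I=[1,k]Bc$, it is refuted at $n$ if $\tau_{g^{(j)}(n)}\not\subseteq g$. In both cases the kernel of $I$ is*

$$K_I=\{g\in S_I\mid\text{component }1\text{ of }g\text{ is never refuted}\}.$$

*Finally, $K_{Bc^*}=\mathcal R$.*

The IIM returning the last value read shows $S_I\in I$. Refutations can be enumerated from the values of $g$. For a team criterion, each $g\in S_I$ has a component that is refuted at only finitely many $n$. Moreover, $K_I$ is infinite, because the recursion theorem yields infinitely many $p$ with $\tau_p=\langle p,\dots,p\rangle^\infty$.

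**Lemma 10** *Let $I$ be a team criterion with $k$ members. From a string $\alpha$ and numbers $m$ and $j\in\{1,\dots,k\}$, one can compute a one-one recursive $c$ such that, for all $g\in S_I$,*

$$g'=\alpha\,c(g(m))\,c(g(m+1))\cdots\in S_I.$$

*If $\alpha=\varepsilon$ and component $j$ of $g$ is refuted at no $n\ge m$, then $g'\in K_I$.*

*Proof.* Use the recursion theorem to define a one-one $s$ with

$$c(\langle p_1,\dots,p_k\rangle)=\langle s(p_j),\dots,s(p_k),s(p_1),\dots,s(p_{j-1})\rangle,$$

$$\tau_{s(p)}=\alpha\,c(\tau_p(m))\,c(\tau_p(m+1))\cdots.$$

Then $\tau_p=g$ implies $\tau_{s(p)}=g'$, and $\tau_p\subseteq g$ implies $\tau_{s(p)}\subseteq g'$. Applying $s$ also preserves convergence and constancy of components. Both claims follow. □

For $m=0$ and $j=1$, denote the resulting tree by $H_\alpha$. So $H_\alpha(\varepsilon)=\alpha$ and $H_\alpha(S_I)\subseteq S_I$. In particular, $S_I$ has no isolated points.

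**Lemma 11** *Let $I$ be $[1,k]Bc$ or $Bc^*$, and let $C\in I$. Then $E(C)\subseteq S_I$ for some tree $E$.*

*Proof.* We define a one-one recursive $c$ by the recursion theorem and put $E(\eta)(n)=c(\eta{\restriction}(n+1))$ whenever $\eta{\restriction}(n+1)$ is defined. This gives a tree.

If $M$ is a $[1,k]Bc$-learner for $C$, let $c(\alpha)=\langle s(1,\alpha),\dots,s(k,\alpha)\rangle$, where $s$ is one-one and $\tau_{s(j,\alpha)}=E(\tau_{M^{(j)}(\alpha)})$. If member $j$ learns $g$, then component $j$ of $E(g)$ is $Bc$-admissible for $E(g)$.

For $Bc^*$ we use Harrington's method. Let $\tau_{c(\alpha)}(x)=E(\tau_i)(x)$ for the least $i\le x$ such that $\alpha\subseteq\tau_i$ is verified within $x$ steps. If there is no such $i$, the value is undefined. For every sufficiently long prefix $\alpha$ of $g$, this $i$ is the least program of $g$ for almost all $x$. Hence $\tau_{c(\alpha)}=^*E(g)$. □

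### 5.2 Examples of complete description sets

Our examples rest on the fact that every copy of $S_I$ is hard.

**Lemma 12** *Let $C\in I$ and let $T$ be a tree. There are recursive operators $\Gamma,\Xi$ such that, for $g\in C$, we have $\Gamma(g)\in S_I$ and $\Xi$ maps each $I$-admissible sequence for $T(\Gamma(g))$ to one for $g$.*

*Proof.* In each case $\Xi$ applies a fixed translation to all programs in its input.

*Case $I=[1,k]Bc$.* Let $\Gamma$ be the tree from Lemma 11, and apply Lemma 7 to $T\circ\Gamma$.

*Case $I=[1,k]Ex$.* Let $M$ learn $C$. Modify $M$ as follows. If a program returned on $g{\restriction}(n+1)$ is seen within $n$ steps to contradict $g$ at some $x\le n$, replace it by a program for the empty function. The modified $M$ still learns $C$. By the recursion theorem there is a one-one $s$ with $\tau_{s(p)}=\Gamma(\tau_p)$, where

$$\Gamma(g)(n)=\big\langle s(M^{(1)}(g{\restriction}(n+1))),\dots,s(M^{(k)}(g{\restriction}(n+1)))\big\rangle.$$

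If member $j$ converges to a program $p$ for $g$, then component $j$ of $\Gamma(g)$ converges to the program $s(p)$ for $\Gamma(g)$. So $\Gamma(C)\subseteq S_I$.

To compute $g(x)$ from $\Gamma(g)$, recover the hypotheses of $M$ by inverting $s$. Search for $n\ge x$ and a program returned on $g{\restriction}(n+1)$ that halts on $x$ within $n$ steps. The search ends for $g\in C$, and the modification of $M$ ensures that the value is $g(x)$. With Lemma 7 this gives the translation.

*Case $I=Bc^*$.* Take $E$ with $E(\mathcal R)\subseteq S_I$ and put $T'=T\circ E$. We construct a binary tree $W$ and a recursive sequence $0=\ell_0<\ell_1<\cdots$. For $n\ge1$, the strings $T'(W(\beta))$ with $|\beta|=n$ are to be defined on the interval $[\ell_{n-1},\ell_n)$ and pairwise different there.

At level $n$, start with the candidate $W(\gamma)y$ for each $W(\gamma y)$. Treat the pairs $\mu,\nu$ of candidates in turn.

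- Extend $\mu$ until $|T'(\mu)|\ge\ell_{n-1}$. Then $T'(\mu0)$ and $T'(\mu1)$ differ at some $x\ge\ell_{n-1}$.
- Extend $\nu$ until $T'(\nu)(x)$ is defined.
- Replace $\mu$ by one of $\mu0,\mu1$ whose image differs from $T'(\nu)$ at $x$.

Finally choose $\ell_n$ above all places used, and extend all candidates until their images have length at least $\ell_n$.

Let $\Gamma=E\circ W\circ G$. The translation of a program $p$ works as follows on input $x$. It searches for $n>x$, a binary $\beta$ of length $n$, and a string $\alpha$ of length $x+1$, such that $G(\alpha)\subseteq\beta$ and $\tau_p$ agrees with $T'(W(\beta))$ on $[\ell_{n-1},\ell_n)$. Then it returns $\alpha(x)$.

Suppose $\tau_p=^*T(\Gamma(g))$ and $x$ is large. Then $\tau_p$ is correct on all intervals with $n>x$. So the search succeeds, and necessarily $\beta\subseteq G(g)$ and $\alpha\subseteq g$. The translated program therefore computes a finite variant of $g$. □

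**Lemma 13** *If $D\in UniI$ and $S_I$ has a labelled copy $(T,\Delta)$ in $D$, then $D$ is $UniI$-complete.*

*Proof.* Let $M$ witness $D_1\in UniI$. Let $C$ consist of all functions $g(n)=\langle\delta(n),f(n)\rangle$, where $\delta$ converges to some $d\in D_1$ and $f\in\mathcal R_d$.

Then $C\in I$. On $g{\restriction}(n+1)$, a learner assumes that $\delta$ has made its last change. It combines the table of $\delta$ up to that change with each program in $M(\delta(n),f{\restriction}(n+1))$.

Take $\Gamma,\Xi$ from Lemma 12. Define $\Theta(\delta,f)=(\delta_2,T(\Gamma(g)))$, where $\delta_2(n)=\Delta(\Gamma(g){\restriction}n)$. Since $\Gamma(g)\in S_I$, the sequence $\delta_2$ converges to some $d_2\in D$ with $T(\Gamma(g))\in\mathcal R_{d_2}$. To complete the reduction, apply $\Xi$ and convert each program into one for the second coordinate of its values. □

A labelled copy of $S_I$ can be assembled from labelled copies of the kernel.

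**Lemma 14** *$S_I$ has a labelled copy in $D$, iff there is a dense family of labelled copies of $K_I$ in $D$.*

*Proof. Necessity.* Let $(T,\Delta)$ be a labelled copy of $S_I$. For a team criterion take the family $(T\circ H_\alpha,\Delta\circ H_\alpha)$. It is dense because $H_\alpha(\varepsilon)=\alpha$ for every $\alpha$. For $Bc^*$, Lemma 11 gives a labelled copy of $\mathcal R$. Compose it with the trees $\beta\mapsto\alpha\beta$.

*Sufficiency.* For $Bc^*$ this follows from $S_I\subseteq K_I$. So let $I$ be a team criterion and $(T_i,\Delta_i)$ a dense family. Let $c_{m,j}$ be the function from Lemma 10 for the empty string.

We assign to each string $\alpha$ a *state* $(i,m,j)$ with $m\le|\alpha|$, and put

$$\alpha'=c_{m,j}(\alpha(m))\cdots c_{m,j}(\alpha(|\alpha|-1)),\qquad T(\alpha)=T_i(\alpha'),\qquad\Delta(\alpha)=\Delta_i(\alpha').$$

The state of $\varepsilon$ is $(0,0,1)$. If $\alpha$ has state $(i,m,j)$, the state of $\alpha y$ is found as follows.

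- Let $\nu_y=T_i(\alpha'c_{m,j}(y))$.
- Using only the values in $\alpha y$, and running each computation for $|\alpha|+1$ steps, look for a refutation of component $j$ at some $n\ge m$.
- If none is found, keep the state.
- Otherwise pass to $(i',|\alpha|+1,j')$. Here $i'$ is least with $\nu_y\subseteq T_{i'}(\varepsilon)$, and $j'$ is the cyclic successor of $j$ in $\{1,\dots,k\}$.

In both cases $T(\alpha y)\supseteq\nu_y$. The $\nu_y$ are pairwise incompatible extensions of $T(\alpha)$, so $T$ is a tree.

Let $g\in S_I$. Infinitely many changes of state along $g$ would refute every component at arbitrarily large places. Hence there is a final state $(i,m,j)$, and component $j$ is refuted at no $n\ge m$. By Lemma 10, the strings $\alpha'$ for long prefixes $\alpha$ of $g$ approximate some $g'\in K_I$. So $T(g)=T_i(g')$, and $\Delta$ converges along $g$ to the limit of $\Delta_i$ along $g'$. □

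**Example 15** *Let $I$ be a team criterion. Choose the following descriptions effectively by Remark 3.*

1. *Let $\mathcal R_{d_\alpha}=H_\alpha(K_I)$. The set of all $d_\alpha$ is $UniI$-complete.*
2. *For $I=[1,k]Ex$, let $\mathcal R_{d_{\alpha,p}}=H_\alpha(\{g\in K_I\mid g^{(1)}=p^\infty\})$. The set of all $d_{\alpha,p}$ is $UniI$-complete.*

*Proof.* Totality and equality of partial-recursive functions are $\Pi_2$, so the index sets involved are uniformly $\Sigma_3$. All cores lie in $S_I$, so both description sets are in $UniI$. The trees $H_\alpha$ give a dense family. In (1) their labels are constant, and in (2) the label is determined by the first input value. Apply Lemmas 14 and 13. □

### 5.3 Characteristic properties of complete description sets

The main theorem says that every complete description set arises as in Lemma 13.

**Theorem 16** *Let $I$ be $[1,k]Ex$ or $[1,k]Bc$ for some $k\ge1$, or $Bc^*$. For $D\in UniI$ the following are equivalent.*

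1. *$D$ is $UniI$-complete.*
2. *$S_I$ has a labelled copy in $D$.*
3. *There is a dense family of labelled copies of $K_I$ in $D$.*

*For $[1,k]Bc$ and $Bc^*$, they are also equivalent to:*

4. *Every class in $I$ has a labelled copy in $D$.*

*Proof.* By Lemmas 11, 13 and 14 and the fact that $S_I\in I$, it remains to derive (2) from (1).

In each case below we choose a recursive core $U=\mathcal R_u\in I$. Let $\Theta,\Xi$ reduce $\{u\}$ to $D$. For a string $\alpha$, enumerate $\Theta(u^m,\alpha{\restriction}m)$ for $|\alpha|$ steps, for all $m\le|\alpha|$. Let $F(\alpha)$ be the longest initial segment of the second output so obtained. Let $L(\alpha)$ be the last entry of the longest initial segment of the first output, or $0$ if that segment is empty.

Then $F$ and $L$ are recursive, and $F$ is monotone. For $h\in U$, the values $L(h{\restriction}n)$ converge to some $d(h)\in D$, and

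$$F(h):=\bigcup_nF(h{\restriction}n)\in\mathcal R_{d(h)}.$$

Members of $U$ with the same $F$-image have a common admissible sequence, namely the value of $\Xi$ on an admissible sequence for that image. For a team criterion, each component serves at most one function. Hence $F$ is then at most $k$-to-one on $U$.

It suffices to construct a binary tree $V$ with

$$F(V(\beta0))\perp F(V(\beta1))\ \text{ for all }\beta,\qquad V(G(S_I))\subseteq U.\tag{$\dagger$}$$

Indeed, $F\circ V$ is then a binary tree, and $(F\circ V\circ G,\ L\circ V\circ G)$ is a labelled copy of $S_I$ in $D$.

*Case $I=Bc^*$.* Let $U=\mathcal R$ and $V(\varepsilon)=\varepsilon$. Given $\nu=V(\beta)$, the functions $\nu0^\infty$ and $\nu1^\infty$ have no common admissible sequence. So we can find $t$ with $F(\nu0^t)\perp F(\nu1^t)$. Put $V(\beta0)=\nu0^t$ and $V(\beta1)=\nu1^t$. Then $(\dagger)$ holds.

*Case $I=[1,k]Ex$.* For $k=1$ let $U=C_{\rm zero}$. For $k\ge2$ let

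$$U=C_{\rm zero}\cup\{h\in\mathcal R\mid\text{the partial machine }\tau_{h(0)}\ [1,k-1]Ex\text{-learns }h\}.$$

One team member can learn $C_{\rm zero}$ while the others simulate $\tau_{h(0)}$. So $U\in I$, and $U$ is a recursive core by Remark 3.

For each $e$ define a binary tree $V_e$, where $V_e(\varepsilon)$ is the one-element string $e$. Let $\nu=V_e(\beta)$. The $k+1$ functions $\nu y0^\infty$, $0\le y\le k$, lie in $U$ and cannot all have the same image. So we can find $t$ and $y\ge1$ with $F(\nu0^{t+1})\perp F(\nu y0^t)$. Put

$$V_e(\beta0)=\nu0^{t+1},\qquad V_e(\beta1)=\nu y0^t.$$

The construction is uniform in $e$, and $V_e(G(C_{\rm const}))\subseteq C_{\rm zero}$. For $k=1$ we are done, since $S_{Ex}\subseteq C_{\rm const}$.

For $k\ge2$, the class $A=S_I\setminus C_{\rm const}$ is in $[1,k-1]Ex$, by a standard exchange argument. Let $k-1$ learners each copy one component of the input, leaving one component idle. Whenever some copied components change their values, exchange one of them with the idle component.

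Each $g\in A$ has a divergent component. So a convergent component cannot stay idle forever, and after its last change it is never dropped. Thus some learner eventually copies the successful component.

By Lemma 7, a $[1,k-1]Ex$-learner for $V_e(G(A))$ can be computed from $e$. By the recursion theorem, choose $e$ such that $\tau_e$ is this learner. All functions in $V_e(G(A))$ begin with $e$, so they lie in $U$. Hence $V_e$ satisfies $(\dagger)$.

*Case $I=[1,k]Bc$.* A partial function $P$ on strings *predicts* $h$ if $P(h{\restriction}n)=h(n)$ for almost all $n$. Write $Q^e_j(\alpha)=\tau_e(\langle j,\alpha\rangle)$, and let

$$U=\{h\in\mathcal R\mid Q^{h(0)}_j\text{ predicts }h\text{ for some }j\in\{1,\dots,k\}\}.$$

For nonempty $\alpha$ and $1\le j\le k$, let $\varphi^u_{\langle j,\alpha\rangle}$ be obtained from $\alpha$ by repeatedly appending the value of $Q_j^{\alpha(0)}$ on the current string. All other $\varphi^u$-programs compute the empty function. Then $\mathcal R_u=U$, and returning the programs $\langle1,\alpha\rangle,\dots,\langle k,\alpha\rangle$ on $\alpha$ shows $\{u\}\in resUniI$.

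We will use only the following consequence of the existence of $\Xi$:

$$h\mapsto(d(h),F(h))\text{ is at most }k\text{-to-one on }U.\tag{$\ddagger$}$$

By Lemma 7 some $M$ $I$-learns $G(S_I)$. Put $P_j(\beta)=\tau_{M^{(j)}(\beta)}(|\beta|)$. Then each $b\in G(S_I)$ is predicted by some $P_j$.

We construct $V$ together with partial-recursive functions $Q_1,\dots,Q_k$. By the recursion theorem the construction may use a number $e$ with $Q_j=Q_j^e$ for all $j$. Put $V(\varepsilon)=e$ and treat the binary strings $\beta$ in order of length.

The treatment of $\beta$ consists of rounds, the first of which starts with $\mu=V(\beta)$. A round runs through $t=0,1,\dots$. At step $t$, write $\nu_y=\mu y0^t$ for $0\le y\le k$, and follow the first applicable instruction.

- **(a)** Suppose $F(\nu_y)\perp F(\nu_z)$ for some $y<z$. Put $V(\beta0)=\nu_y$ and $V(\beta1)=\nu_z$. For each $j$, let $Q_j(\mu)$ be $y$ if $P_j(\beta)=0$, be $z$ if $P_j(\beta)=1$, and be undefined otherwise. The treatment of $\beta$ ends, without waiting for the computations $P_j(\beta)$.
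- **(b)** Suppose $L(\nu_y)\ne L(\mu)$ for some $y$. Put $Q_j(\mu)=y$ for all $j$, and start a new round with $\nu_y$ in place of $\mu$.
- **(c)** Otherwise put $Q_j(\nu_y)=0$ for all $j$ and $y$, and go to step $t+1$.

When a round starts, nothing has been assigned at $\mu$ or at any extension of it. So the assignments never conflict.

*Every round ends.* Otherwise (c) applies forever, and the $k+1$ functions $\mu y0^\infty$ lie in $U$. As (b) never applies, all of them have the description $L(\mu)$. As (a) never applies, their $F$-images are compatible. These images are total, hence equal. This contradicts $(\ddagger)$.

*Each $\beta$ needs only finitely many rounds.* Otherwise let $h$ be the union of the successive strings $\mu$. By (b) and (c), $Q_1$ predicts $h$, so $h\in U$. But $L$ changes infinitely often along $h$, which is impossible.

Thus $V$ is a binary tree with the first property in $(\dagger)$. Now let $P_j$ predict $b\in G(S_I)$, and let $\beta=b{\restriction}n$. Between $V(\beta)$ and $V(\beta\,b(n))$, the function $Q_j$ gives the correct next value everywhere, except possibly at the string $\mu$ used in (a). There it is correct whenever $P_j(\beta)=b(n)$, that is, for almost all $n$. So $Q_j$ predicts $V(b)$, and $V(b)\in U$. This proves $(\dagger)$. □

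**Remark 17** *For $I=Ex$, Theorem 16 is equivalent to Theorem 5.*

To see this, assume (3) and fix $p$ with $\tau_p=p^\infty$. Put $\psi_i=T_i(p^\infty)$ and $d_i=\lim_n\Delta_i(p^n)$. If $T_j(\varepsilon)$ extends $T_i(p^n(p+1))$, then $\psi_j\ne\psi_i$ and $\psi_j{\restriction}n=\psi_i{\restriction}n$. As $n$ is arbitrary, the conditions of Theorem 5 hold.

Conversely, those conditions allow us to construct by search a binary tree $V$ and indices $m(\beta)$ with $V(\beta)\subseteq\psi_{m(\beta)}$ and $m(\beta0)=m(\beta)$. Label $\beta$ by $\bar d(m(\beta),|\beta|)$. Composition with $G$ gives a labelled copy of $C_{\rm const}$, and hence of $S_{Ex}$.

The next result covers the non-uniform setting and extends Corollary 24 of [17].

**Corollary 18**

1. *A class $C\in I$ is $I$-complete, iff it contains a copy of $S_I$. For $[1,k]Bc$ and $Bc^*$, this holds iff it contains a copy of every class in $I$.*
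2. *A set $D\in UniI$ is $UniI$-complete, iff there are an $I$-complete class $C$ and an IIM converging on each $f\in C$ to some $d\in D$ with $f\in\mathcal R_d$.*

*Proof. ad (1).* Sufficiency is Lemma 12. For necessity, reduce $U$ to $C$ and repeat the proof of Theorem 16 with $L$ constant. The second sentence follows from Lemma 11.

*ad (2).* Given a labelled copy $(T,\Delta)$ of $S_I$, the class $C=T(S_I)$ is in $I$ and is complete by (1). Recover growing prefixes of $g$ from $T(g)$ as in Lemma 7, and apply $\Delta$. Conversely, let $N$ be an IIM as stated. By (1), $T(S_I)\subseteq C$ for some tree $T$, and $(T,N\circ T)$ is a labelled copy. □

Zilles [17, Example 20 and Section 5.3] exhibits a $resUniEx$-complete set that is not $UniEx$-complete. There is no such set for $Bc$.

**Theorem 19** *A set $D\in resUniBc$ is $resUniBc$-complete, iff it is $UniBc$-complete.*

*Proof. Necessity.* Take $k=1$ in the last case of the proof of Theorem 16. Since $\{u\}\in resUniBc$, there is a $resUniBc$-reduction of $\{u\}$ to $D$. Define $F$ and $L$ from it as before.

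Suppose $h,h'\in U$ have the same description $d$ and the same image $\varphi^d_i$. Then $\Xi(d\,i^\infty)$ is $Bc$-admissible for both with respect to $\varphi^u$, so $h=h'$. Thus $(\ddagger)$ holds, and the construction yields a labelled copy of $S_{Bc}$. Apply Lemma 13.

*Sufficiency.* Let $M$ witness $D_1\in resUniBc$. By Theorem 16 we may use the meta-operator from Lemma 13, with $\Gamma$ a tree. It maps $(\delta,f)$ to $(\delta_2,T(\Gamma(g)))$, where $g(n)=\langle\delta(n),f(n)\rangle$.

Let $d_2=\lim\delta_2$, and let $\sigma$ be $Bc$-admissible for $T(\Gamma(g))$ with respect to $\varphi^{d_2}$. From $d_2\sigma$ we can compute $\tau$-programs $q_0,q_1,\dots$, almost all of which compute $g$.

To obtain the $n$th output, search for $m\ge n$ such that $\tau_{q_m}$ halts on $0,\dots,n$. This search always ends. Read the values as pairs $\langle\tilde\delta(x),\tilde f(x)\rangle$ and return $M(\tilde\delta(n),\tilde f{\restriction}(n+1))$. For almost all $n$ this equals $M(d_1,f{\restriction}(n+1))$, where $d_1=\lim\delta$. So the output is $Bc$-admissible for $f$ with respect to $\varphi^{d_1}$. □

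It remains to determine how much of a complete problem must lie in a single core.

**Theorem 20** *Let $k\ge1$.*

1. *Every $Uni[1,k+1]Ex$-complete set has a core containing a copy of $S_{[1,k]Ex}$. There is such a set all of whose cores are in $[1,k]Ex$.*
2. *Every $Uni[1,k]Bc$-complete set has a core containing a copy of $K_{[1,k]Bc}$. There is such a set all of whose cores are copies of $K_{[1,k]Bc}$.*
3. *Every $UniBc^*$-complete set has a core containing a copy of $\mathcal R$.*

*Proof.* Let $I$ be the criterion in question and let $D$ be $UniI$-complete.

*ad (1).* Let $(T,\Delta)$ be a labelled copy of $S_I$ in $D$. A *$p$-string* is a string all of whose entries have first coordinate $p$. Put $\mu_0=\varepsilon$, and let $\mu_{r+1}$ be the first $p$-string found that extends $\mu_r$ and satisfies $\Delta(\mu_{r+1})\ne\Delta(\mu_r)$. By the recursion theorem choose $p$ with $\tau_p=\bigcup_r\mu_r$.

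If all $\mu_r$ existed, then $\tau_p$ would be a member of $S_I$ with divergent labels. So there is a last string $\mu$, and $\Delta$ is constant on all $p$-strings extending it.

As in Lemma 10, define a one-one $s$ and a tree $H$ by

$$c(\langle q_1,\dots,q_k\rangle)=\langle p,s(q_1),\dots,s(q_k)\rangle,$$

$$H(g)=\mu\,c(g(0))\,c(g(1))\cdots,\qquad\tau_{s(q)}=H(\tau_q).$$

Then $H$ maps $S_{[1,k]Ex}$ into $S_I$, and all its values on strings are $p$-strings extending $\mu$. Hence $\Delta(\mu)\in D$ and $T(H(S_{[1,k]Ex}))\subseteq\mathcal R_{\Delta(\mu)}$.

For the second claim use Example 15(2). Copying the last $k$ components learns every $g\in K_I$ with $g^{(1)}=p^\infty$, except possibly $\tau_p$. One recursive function can be added to any learnable class, by conjecturing it as long as it fits the data. Now apply Lemma 7.

*ad (2).* The second claim is Example 15(1). For the first, let $U$ be the class from the last case of the proof of Theorem 16. By part (4) of that theorem, it has a labelled copy $(T,\Delta)$ in $D$.

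For nonempty $\beta$, let $P_j(\beta)=\tau_q(|\beta|)$, where $q$ is the $j$th coordinate of the last entry of $\beta$. Leave $P_j(\varepsilon)$ undefined. Each $g\in K_I$ is predicted by some $P_j$, and $P_1$ never returns a wrong next value along $g$.

Again we construct $Q_j=Q^e_j$ in rounds, using the recursion theorem and starting with $\mu=e$. A round proceeds as follows.

- Enumerate the graphs of the $P_j$, assigning $Q_j(\mu\beta)=P_j(\beta)$ as values appear. In parallel, search for $\beta$ such that $\Delta(\mu\beta)\ne\Delta(\mu)$ and no value of $Q_1$ assigned in this round is wrong along $\mu\beta$.
- If such a $\beta$ is found, stop the enumeration. Extend $\mu\beta$ by appending the value of $Q_1$ where it is assigned, and $0$ elsewhere. Continue until the resulting string $\mu'$ is longer than all strings at which any $Q_j$ has been assigned.
- Fill in $Q_1$ so that it gives the correct next value everywhere between $\mu$ and $\mu'$. Start a new round with $\mu'$.

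Infinitely many rounds would produce a member of $U$ with divergent labels. So some round, starting with $\mu$, never ends. Then $Q_j(\mu\beta)=P_j(\beta)$ for all $j,\beta$, and hence $\mu g\in U$ for all $g\in K_I$.

Along such a $g$, the function $P_1$ is never wrong. As the search fails, $\Delta(\mu\beta)=\Delta(\mu)$ for all $\beta\subseteq g$. Therefore $\Delta(\mu)\in D$, and the tree $\beta\mapsto T(\mu\beta)$ maps $K_I$ into $\mathcal R_{\Delta(\mu)}$.

*ad (3).* Let $(T,\Delta)$ be a labelled copy of $\mathcal R$ in $D$. If every string had an extension with a different label, repeated search would give a recursive function with divergent labels. So $\Delta$ is constant on the extensions of some $\mu$. Then $\Delta(\mu)\in D$, and the tree $\beta\mapsto T(\mu\beta)$ maps $\mathcal R$ into $\mathcal R_{\Delta(\mu)}$. □

**Corollary 21**

1. *Among the criteria of Definition 1, only $Ex$ admits a complete description set all of whose cores are finite.*
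2. *Every $UniBc$-complete set has a core outside $Ex$, but some $UniBc$-complete set has no $Bc$-complete core.*
3. *A set is $UniBc^*$-complete, iff one of its cores is $Bc^*$-complete.*

*Proof. ad (1).* The copies in Theorem 20 are infinite. For $Ex$, complete sets with singleton cores are given in [17, Example 18].

*ad (2).* By Theorem 20 and Lemma 7, the first claim reduces to $K_{Bc}\notin Ex$. Suppose $M$ $Ex$-learns $K_{Bc}$. From $\alpha$ and $q$ compute a description $d'_{\alpha,q}$ of $\{H_\alpha(\tau_q)\}\cap\mathcal R$, and let $D=\{d'_{\alpha,q}\mid\alpha\text{ a string},\ \tau_q\in K_{Bc}\}$.

The cores of $D$ are singletons contained in $S_{Bc}$, so $D\in UniBc$. The trees $H_\alpha$ with labels $d'_{\alpha,M(\beta)}$ form a dense family of labelled copies of $K_{Bc}$. Hence $D$ is complete, contradicting (1).

For the second claim, let $g\in K_{Bc}$ and choose $n$ with $\tau_{g(n)}=g$. Every $g'\in K_{Bc}$ with $g'(n)=g(n)$ equals $g$. So all points of $K_{Bc}$, and of each of its copies, are isolated. A copy of $S_{Bc}$ has no isolated points. By Corollary 18, no core in Example 15(1) is $Bc$-complete.

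*ad (3).* Every description set is in $UniBc^*$, since $\mathcal R\in Bc^*$. Now combine Theorem 20(3), Corollary 18(1), and Lemma 13. □

## 6 Summary

The characterisation of complete description sets in [17] has been extended from $Ex$ to both team hierarchies and to $Bc^*$. For each of these criteria, completeness amounts to the presence of a labelled copy of $S_I$, or equivalently of a dense family of labelled copies of the kernel $K_I$. Neither condition involves an operator on hypothesis sequences. For the behaviourally correct criteria, a complete problem contains a copy of every learnable class. For $Bc$, the restricted and unrestricted notions of completeness agree on $resUniBc$.

The criteria differ in how far their complete problems can be decomposed. Singletons suffice for $Ex$. For larger $Ex$-teams, decomposition can reduce the team size needed for the individual cores by exactly one. For $Bc$-teams, a copy of the kernel always remains in one core, and for $Bc^*$ one core remains complete.

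Two questions are not settled here: the characterisation for $Bc$-learning with a fixed positive bound on the number of anomalies, and the restricted model for teams of at least two members and for $Bc^*$.
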